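\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\operatorname{gap}}

\title{A Coupling Proof for $k$-step Policy Gradients:\\ Near Optimality from the First Changed Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the guarantees of DeWeese and Qu for $k$-step policy gradients on restricted policy classes. They showed that every critical point performs within $8\gamma^k g_{max}/(1-\gamma)$ of the best deterministic policy in the class, and that projected gradient descent and mirror descent reach this level at rate $O(1/T)$. We draw the policies for all $k$-step windows in advance, replace each by the optimal policy with a small probability, and condition on the first replacement. A geometric series then shows that the objective is approximately star-convex, and all three guarantees follow. The argument uses no $Q$-function, Bellman equation, occupancy measure or performance difference lemma. It also gives a smaller error term, which we show is the exact worst case for every $\gamma$ and $k$.
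\end{abstract}

\section{Introduction}
On a restricted policy class, policy gradient methods can stop at poor local optima, and the usual global guarantees need structural conditions on the class and an exploratory initial distribution \cite{agarwal,bhandari}. DeWeese and Qu \cite{dq} avoid both requirements by optimizing a distribution over deterministic policies and holding each sampled policy for $k$ steps. Their main result bounds the suboptimality of critical points and of the last iterates of projected gradient descent and mirror descent \cite[Theorems 6.1--6.3]{dq}.

Their proof, the only one we know of, rebuilds the standard policy gradient machinery for $k$ steps. It introduces a $k$-step $Q$-function and occupancy measure, proves a performance difference lemma, and differentiates that lemma. It then exchanges the occupancy measure for the initial distribution by a total variation estimate, and exchanges the $Q$-function for a value function. We show that a single coupling does the work of all these steps.

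\subsection{Contribution}
\textbf{A Coupling Proof:} The only fact about the MDP that we use is that two runs which use the same policies up to time $t$ differ in expected cost by at most $2\gamma^t g_{max}/(1-\gamma)$. Applying it at the first changed window gives an approximate star-convexity inequality (Lemma~\ref{coupling}). The critical point bound follows at once.

\textbf{Projected GD and Mirror Descent:} The same inequality can stand in for convexity in the textbook analysis of mirror descent. This recovers both last-iterate bounds with the hypotheses, learning rates and $1/T$ terms of \cite{dq}. The whole proof is Section~\ref{schedules} together with Appendix~\ref{proofs}, and it relies on no cited result.

\textbf{The Exact Error Term:} The shorter proof also improves the bound of \cite{dq}. A separate example, not needed for the guarantees, shows that the new error term is optimal (Proposition~\ref{tight}).

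\section{Preliminaries}
\subsection{Markov Decision Process}
Consider an MDP with states $\mathcal S$, actions $\mathcal A$, initial distribution $\mu$, discount factor $\gamma\in(0,1)$ and costs $|g(s,a)|\le g_{max}$. The value of a policy $\pi$ is $J^\pi(\mu)=\E[\sum_{t\ge0}\gamma^t g(s(t),a(t))]$. Let $\Pi_{det}$ be any set of deterministic policies, let $\pi^*$ minimize $J^\pi(\mu)$ over $\Pi_{det}$, and put $J^*=J^{\pi^*}(\mu)$. None of these sets has to be finite, provided the expectations below are defined.

\subsection{The $k$-step Evaluation}
Following \cite{dq}, a \emph{correlated policy} is a distribution $x\in\Delta(\Pi_{det})$, and we optimize over all such distributions. Fix $k\ge1$ and divide time into windows of $k$ steps. In each window an independent sample from $x$ is executed. The expected discounted cost of this process is the \emph{$k$-step value} $f(x)=J^{x,k}(\mu)$. The policy that is finally deployed is a single sample from $x$, so the quantity to be bounded is
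\[
\gap(x)=\E_{\pi\sim x}[J^\pi(\mu)]-J^*.
\]
We write $x^*$ for the point mass at $\pi^*$, and set
\[
q=\gamma^k,\qquad R=\frac{2g_{max}}{1-\gamma},\qquad \varepsilon=Rq+\frac{Rq}{1-q}.
\]
All values lie in $[-R/2,R/2]$, so $\gap(x)\le R$ for every $x$.

\section{Related Works}
\textbf{Restricted Policy Class:} Guarantees for local optima under richness and distribution mismatch conditions are given in \cite{scherrer,agarwal,bhandari}. The $k$-step formulation studied here, and the theorems of Section~\ref{guarantees} with the constant $8$, are due to DeWeese and Qu \cite{dq}. Lookahead is used in a different way, through multi-step greedy updates, in \cite{protopapas,koren}.

\textbf{Coupling of Mixture Policies:} Viewing a mixture as a sequence of coin flips, and tracking whether a switch has occurred yet, goes back to Kakade and Langford \cite{kakade}. It appears as an explicit coupling in Schulman et al.\ \cite{trpo}. Those works use it to bound the remainder in a performance difference expansion, while we apply it to the total cost and skip the expansion. DeWeese and Qu also count switched draws, in their informal account of why one-step gradients are myopic \cite[Section 4.3]{dq}, but their proofs do not use this idea.

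\textbf{First-Order Methods:} The optimization part of our proof is standard, as it is in \cite{dq}, and we claim no novelty for it. It uses the three-point identity of Chen and Teboulle \cite{chen} in the manner of Lu, Freund and Nesterov \cite{lu}. That an additive error in the convexity inequality does not accumulate is known from Devolder, Glineur and Nesterov \cite{devolder}. Star-convexity as a substitute for convexity appears in \cite{polyak}.

\section{Comparing Schedules}\label{schedules}
The samples in the $k$-step evaluation do not depend on the trajectory, so they can all be drawn before it starts.

\begin{definition}[Schedule]
A schedule is a sequence $\sigma=(\sigma_0,\sigma_1,\ldots)$ in $\Pi_{det}$. Its cost $C(\sigma)$ is the expected discounted cost, starting from $\mu$, of executing $\sigma_m$ at times $mk,\ldots,(m+1)k-1$ for every $m\ge0$.
\end{definition}

Thus $J^\pi(\mu)=C(\pi,\pi,\ldots)$, and $f(x)=\E[C(\sigma)]$ when the entries of $\sigma$ are i.i.d.\ with law $x$. If two schedules share their first $m$ entries, their first $mk$ state-action pairs have the same law. The remaining costs differ by at most $\sum_{t\ge mk}2\gamma^tg_{max}$, so
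\begin{equation}\label{prefix}
|C(\sigma)-C(\sigma')|\le Rq^m\qquad\text{whenever $\sigma_j=\sigma'_j$ for all $j<m$.}
\end{equation}

\section{Theoretical Guarantees}\label{guarantees}
The three theorems below are Theorems 6.1--6.3 of \cite{dq}, with their error term replaced by
\begin{equation}\label{Ek}
E_k=\min\{R,\ \varepsilon+Rq\}=R\min\Big\{1,\ 2q+\frac{q}{1-q}\Big\}\ \le\ 4Rq=8\frac{\gamma^k}{1-\gamma}g_{max}.
\end{equation}
For the inequality, use the first entry of the minimum when $q\ge\frac12$ and the second when $q\le\frac12$.

\subsection{Near Optimal Critical Points}
Call $x$ \emph{critical} if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in\Delta(\Pi_{det})$. This includes all points of zero gradient and all local minima, on the boundary or not.

\begin{theorem}\label{crit}
If $f$ is differentiable, then every critical point $x$ satisfies $\gap(x)\le E_k$.
\end{theorem}

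\subsection{Projected Gradient Descent}
Projected gradient descent takes $x_{t+1}$ to be the Euclidean projection of $x_t-\eta\nabla f(x_t)$ onto $\Delta(\Pi_{det})$. We say that a method \emph{converges} if $f(x_t)$ decreases to a limit and $\sum_t\|x_{t+1}-x_t\|^2<\infty$. This is the sense in which convergence is established in \cite{dq}, where it is deduced from the descent inequality.

\begin{theorem}\label{pgd}
Let $f$ be differentiable and $\beta$-smooth for $\|\cdot\|_2$. With $\eta=1/\beta$, projected gradient descent converges, and for every $T\ge1$,
\[
\gap(x_T)\le E_k+\frac{\beta}{2T}\|x^*-x_0\|_2^2.
\]
\end{theorem}

\subsection{Mirror Descent}
A mirror map $\Phi$ has Bregman divergence $D_\Phi(y,x)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle$. Mirror descent is the update
\[
x_{t+1}=\operatorname*{argmin}_{y\in\Delta(\Pi_{det})}\ \eta\langle\nabla f(x_t),y\rangle+D_\Phi(y,x_t),
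\]
which does not depend on how $\Delta(\Pi_{det})$ is parametrized.

\begin{theorem}\label{mirror}
Let $f$ be differentiable and $\beta$-smooth for a norm $\|\cdot\|$, and let the mirror map $\Phi$ be differentiable and $\lambda$-strongly convex for that norm. With $\eta=\lambda/\beta$, mirror descent converges, and for every $T\ge1$,
\[
\gap(x_T)\le E_k+\frac{\beta}{\lambda T}D_\Phi(x^*,x_0).
\]
\end{theorem}

\section{A Worst-Case Example}
The term $E_k$ is already necessary under state aggregation with a single observation, where each deterministic policy repeats one action.

\begin{proposition}\label{tight}
Fix $\gamma\in(0,1)$, $k\ge1$, $g_{max}>0$ and $e<E_k$. There is a finite MDP, with $\Pi_{det}$ the constant-action policies, in which $f$ has a local minimum $u$ with $\gap(u)>e$.
\end{proposition}

The construction is in Appendix~\ref{example}. Projected gradient descent started at $u$ never moves, so $E_k$ cannot be lowered in any of the three theorems. In units of $\gamma^kg_{max}/(1-\gamma)$, the term $E_k$ equals $\min\{2/q,\ 4+2/(1-q)\}$. This tends to $6$ as $k\to\infty$ and is largest at $q=1-1/\sqrt2$. The best absolute constant in place of $8$ is therefore $4+2\sqrt2\approx6.83$.

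\section{Proof Sketch}
The proof has two parts, both given in full in Appendix~\ref{proofs}.

\textbf{Part 1)} Moving from $x$ a fraction $\theta$ of the way to $x^*$ amounts to overwriting each entry of a random schedule by $\pi^*$ with probability $\theta$. If entry $0$ is overwritten, the run starts like the optimal one and costs at most $J^*+Rq$. If the first overwritten entry is $m\ge1$, the run starts like the original one and costs at most $Rq^m$ more. Each case has probability at most $\theta$, so the errors total at most $\theta R(q+q+q^2+\cdots)=\theta\varepsilon$. Hence $f$ decreases towards $x^*$ whenever $f(x)>J^*+\varepsilon$.

\textbf{Part 2)} One step of mirror descent obeys a standard inequality with a free comparison point. Comparing with $x_t$ shows that the values decrease. Comparing with $x^*$ and inserting Part 1) gives a telescoping sum.

\section{Future Works / Discussion}
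The environment enters the proof only through \eqref{prefix}, which does not require the Markov property. The guarantees therefore also hold with noisy observations, history-dependent dynamics and policies with memory. Our analysis does not reduce the cost of representing a distribution over $\Pi_{det}$ or of computing its gradient. By Proposition~\ref{tight}, a better error term requires further assumptions. Since the example never forgets its past, a mixing condition is a natural candidate.

\appendix
\section{Proofs}\label{proofs}
\subsection{Part 1) Approximate Star-Convexity}

\begin{lemma}\label{coupling}
For every $x\in\Delta(\Pi_{det})$ and $\theta\in(0,1)$,
\begin{align}
\gap(x)&\le f(x)-J^*+Rq,\label{deploy}\\
f\big((1-\theta)x+\theta x^*\big)&\le(1-\theta)f(x)+\theta(J^*+\varepsilon).\label{star}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma$ have i.i.d.\ entries with law $x$. By \eqref{prefix}, $C(\sigma_0,\sigma_0,\ldots)\le C(\sigma)+Rq$. Taking expectations gives \eqref{deploy}.

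Form $\sigma'$ by overwriting each entry of $\sigma$ with $\pi^*$ with probability $\theta$, using coins independent of each other and of $\sigma$. The entries of $\sigma'$ are i.i.d.\ with law $(1-\theta)x+\theta x^*$. Let $N$ be the first overwritten index. If $N=0$, then $\sigma'$ shares its first entry with $(\pi^*,\pi^*,\ldots)$. Otherwise it shares its first $N$ entries with $\sigma$. By \eqref{prefix},
\[
C(\sigma')\le\begin{cases}J^*+Rq&\text{if }N=0,\\ C(\sigma)+Rq^N&\text{if }N\ge1.\end{cases}
\]
Since $N$ is independent of $\sigma$ and $\Pr(N=m)=\theta(1-\theta)^m\le\theta$,
\[
\E[C(\sigma')]\le\theta(J^*+Rq)+(1-\theta)f(x)+\theta\sum_{m\ge1}Rq^m,
\]
which is \eqref{star}.
\end{proof}

\noindent\textbf{Proof for Theorem~\ref{crit}.}
Subtract $f(x)$ from \eqref{star}, divide by $\theta$ and let $\theta\downarrow0$. For every $x$ this gives
\begin{equation}\label{tangent}
f(x)+\langle\nabla f(x),x^*-x\rangle\le J^*+\varepsilon.
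\end{equation}
At a critical point the inner product is nonnegative, so $f(x)\le J^*+\varepsilon$. By \eqref{deploy}, $\gap(x)\le\varepsilon+Rq$. Since also $\gap(x)\le R$, we have $\gap(x)\le E_k$. \qed

\subsection{Part 2) Mirror Descent and Projected Gradient Descent}

\noindent\textbf{Proof for Theorem~\ref{mirror}.}
Write $D=D_\Phi$. For any $y\in\Delta(\Pi_{det})$, first-order optimality of $x_{t+1}$ and the definition of $D$ give
\begin{align*}
\eta\langle\nabla f(x_t),x_{t+1}-y\rangle&\le\langle\nabla\Phi(x_{t+1})-\nabla\Phi(x_t),\,y-x_{t+1}\rangle\\
&=D(y,x_t)-D(y,x_{t+1})-D(x_{t+1},x_t).
\end{align*}
Strong convexity gives $\frac\beta2\|y-x\|^2\le\frac1\eta D(y,x)$. Using this with smoothness, and then the previous display,
\begin{align}
f(x_{t+1})&\le f(x_t)+\langle\nabla f(x_t),x_{t+1}-x_t\rangle+\tfrac1\eta D(x_{t+1},x_t)\nonumber\\
&\le f(x_t)+\langle\nabla f(x_t),y-x_t\rangle+\tfrac1\eta\big(D(y,x_t)-D(y,x_{t+1})\big).\label{step}
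\end{align}
Taking $y=x_t$ yields $f(x_{t+1})\le f(x_t)-\frac\beta2\|x_{t+1}-x_t\|^2$. As $f$ is bounded, the method converges. Now take $y=x^*$ in \eqref{step}, apply \eqref{tangent} and average over $t<T$. Since the values decrease and $D\ge0$,
\[
f(x_T)\le\frac1T\sum_{t=0}^{T-1}f(x_{t+1})\le J^*+\varepsilon+\frac{D(x^*,x_0)}{\eta T}.
\]
Together with \eqref{deploy} and $\gap(x_T)\le R$, this is the stated bound. \qed

\medskip
\noindent\textbf{Proof for Theorem~\ref{pgd}.}
Apply Theorem~\ref{mirror} with $\Phi=\frac12\|\cdot\|_2^2$. Then $\lambda=1$, $D_\Phi(y,x)=\frac12\|y-x\|_2^2$, and the update is the projected gradient step. \qed

\section{Construction of the Worst-Case Example}\label{example}

\noindent\textbf{Proof for Proposition~\ref{tight}.}
We use costs in $[0,1-\gamma]$. The increasing affine map from this interval onto $[-g_{max},g_{max}]$ preserves local minima and multiplies gaps by $R$. It therefore suffices to find local minima with gap arbitrarily close to $E_k/R$.

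\textbf{The MDP:} Fix $0<b<\min\{1,(1-q)^{-2}-1\}$, and let the actions be the letters $0,1,\ldots,n$. Define a cost $c$ on nonempty words. For single letters, put $c(0)=1-b$ and $c(i)=1$ for $i\ge1$. A longer word costs $1$ if it contains exactly one $0$ or consists of one repeated nonzero letter, and costs $0$ otherwise. Note that $c$ depends only on the letter counts capped at $2$.

Let $w$ be the word formed by the last actions of the completed windows, initially empty. The state consists of the time modulo $k$ and the capped letter counts of $w$, and action $a$ costs $(1-\gamma)c(wa)$. This is a finite deterministic MDP. A schedule of constant-action policies $a_0,a_1,\ldots$ has cost
\[
(1-q)\sum_{m\ge0}q^m c(a_0\cdots a_m).
\]
Each policy $i\ge1$ has value $1$, and policy $0$ is optimal with value $(1-q)(1-b)$. The uniform distribution $u$ on $\{1,\ldots,n\}$ thus has $\gap(u)=q+(1-q)b$. As $b$ rises to its upper limit, this tends to $\min\{1,\ 2q+q/(1-q)\}=E_k/R$.

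\textbf{Local Minimality:} If $x$ gives mass $\theta$ to $0$ and mass $p_i$ to each $i\ge1$, then
\[
\frac{f(x)}{1-q}=1-b\theta+\sum_{m\ge1}q^m\Big((m+1)\theta(1-\theta)^m+\sum_{i=1}^np_i^{m+1}\Big).
\]
By convexity, $\sum_ip_i^{m+1}\ge n^{-m}(1-\theta)^{m+1}$. Substituting this gives a lower bound $h(\theta)$ for $f(x)/(1-q)$, with $h(0)=f(u)/(1-q)$. The derivative of its $m$-th term is $O(m^2q^m)$ uniformly on $[0,1]$, so we may differentiate termwise:
\[
h'(0)=-b+\sum_{m\ge1}(m+1)q^m(1-n^{-m})\ \xrightarrow[n\to\infty]{}\ (1-q)^{-2}-1-b>0.
\]
Choose $n$ with $h'(0)>0$. Every $x$ near $u$ has small $\theta$, and hence $f(x)\ge(1-q)h(\theta)\ge(1-q)h(0)=f(u)$. So $u$ is a local minimum. \qed

\end{document}
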